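# Root-n Proportion Estimation in Generic Location–Scale Mixtures with Unknown Component Shapes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider mixtures of $m$ components, each a location–scale copy of one of $r$ unknown distributions, or shapes. The numbers $m$ and $r$ are known, and each shape is shared by at least two components. We assume that finite location–scale mixtures of these shapes would be identifiable if the shapes were known. Then, for almost every parameter value, $r+1$ unlabeled samples identify all the mixing proportions, however large $m$ is. In general $r$ samples do not. If the shapes give no mass to hyperplanes, a minimum Cramér–von Mises distance estimator has error $O(n^{-1/2}+\varepsilon)$ when a fraction $\varepsilon$ of the data are outliers. Without outliers, a one-step correction is asymptotically normal. No symmetry, smoothness, moments or separation are needed, and the results hold in any dimension with triangular scale matrices. For one symmetric shape and diagonal scale matrices, they hold with a single sample.

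## 1. Introduction

The share of a region planted to each of $m$ crops can be estimated from unlabeled satellite measurements by fitting a mixture
$$F=p_1F_1+p_2F_2+\cdots+p_mF_m .$$
Woodward et al. (1983) showed how strongly the answer depends on the form assumed for the $F_j$. Their simulated components were shifted and rescaled copies of a normal, double exponential, $t$ or $\chi^2$ variable. Minimum distance estimation under a normal model tolerated heavy tails but not skewness. In one $\chi^2$ configuration with unequal variances, a proportion of .50 was estimated on average as .31, and as .28 by maximum likelihood. A Weibull model gave .45. They listed asymmetry, more than two components, multivariate data and outliers as problems needing further work.

In this paper we leave the component shapes unspecified and ask whether the proportions can still be estimated at the parametric rate.

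The closest earlier work concerns one unknown symmetric shape with *equal* scales. Bordes, Mottelet and Vandekerkhove (2006) and Butucea and Vandekerkhove (2014) treat two components. Hunter, Wang and Hettmansperger (2007) prove generic identifiability for up to three components, and asymptotic normality under an assumed nonsingularity condition. Xiang, Yao and Yang (2019) survey the area. Other nonparametric approaches require conditionally independent coordinates (Hall and Zhou 2003), or at least as many samples as components together with an irreducibility condition (Katz-Samuels, Blanchard and Scott 2019).

We allow any number of components, unequal scales, and several shapes, which may be skewed. The data are samples with the same components in different proportions, such as different segments of one agricultural region. Under the conditions of Section 2, and for almost every parameter value, the number of samples needed is governed by the number of shapes and not by the number of components. In particular, two samples suffice for any number of crops with a common skewed shape.

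The method is to find a finite linear combination of affine images of the observed distributions that vanishes whatever the shapes may be. For translations alone, such a combination comes from the commutativity of convolution. This is the device of Hunter et al. (2007) and, in signal processing, of Xu et al. (1995). Unequal scales destroy commutativity, and we replace it by a counting argument of Tamari (1954). The main work is to show that the resulting identity determines the parameters, both globally and to first order.

## 2. The Model

Let $\Gamma$ be the group of maps $Ty=\mu+Ly$ of $\mathbb R^d$ in which $L$ is lower triangular with positive diagonal, or else the subgroup in which $L$ is diagonal. For $d=1$ both are the location–scale group. Write $TG$ for the image of a measure $G$ under $T$.

The components are partitioned into classes $I_1,\dots,I_r$, each with at least two members. Component $j\in I_s$ has distribution $T_jG_s$, where $T_j=(\mu_j,L_j)\in\Gamma$ and $G_s$ is an unknown probability distribution. The partition is also unknown. We consider the $r+1$ distributions
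$$P_i=\sum_{s=1}^r\sum_{j\in I_s}p_{ij}\,T_{ij}G_s,\qquad p_{ij}>0,\quad \sum_jp_{ij}=1,\tag{2.1}$$
under two designs.

**Design A (arbitrary shapes).** Here $T_{ij}=T_j$, and independent samples of size $n$ are drawn from $P_1,\dots,P_{r+1}$.

**Design S (one symmetric shape).** Here $r=1$, $G_1$ is symmetric about the origin, and $\Gamma$ is the diagonal group. Without loss of generality $L_1=I$. One sample of size $n$ is drawn from $P_1$, and $P_2$ is the reflection of $P_1$. Thus $p_{2j}=p_{1j}$, $T_{1j}=T_j$ and $T_{2j}=(-\mu_j,L_j)$.

Number the components so that $p_{11}\le\dots\le p_{1m}$, and call the first member of each class its *leader*. In Design A an affine map can be absorbed into each shape, so we put $R_j=T_jT_l^{-1}$, where $l$ is the leader of the class of $j$. In Design S we put $R_j=T_j$. The parameter $\theta$ consists of the free coordinates of the $p_{ij}$ and the $R_j$.

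"Almost every" refers to Lebesgue measure on the free coordinates of the $p_{ij}$ and $T_j$, with the shapes and the partition held fixed.

A *candidate* is any model of the same design with at most $m$ components and at most $r$ shapes. Its proportions may vanish and its classes may have any size. Its shapes are arbitrary distributions, symmetric in Design S. The following identifiability (I) and general position (P) conditions are imposed on the true model only.

**(I)** The measures $TG_s$, for $T\in\Gamma$ and $1\le s\le r$, are linearly independent.

**(P1)** The $m-r$ numbers $\log\det L_j-\log\det L_l$, where $j$ is not a leader and $l$ leads its class, are linearly independent over $\mathbb Q$.

**(P2)** In Design A, the vectors $(p_{1j},\dots,p_{r+1,j})$ are linearly independent whenever $j$ runs over $r+1$ components meeting every class. In Design S, the $\mu_j$ are distinct.

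**(P3)** The matrix of class totals $\sum_{j\in I_s}p_{ij}$ has rank $r$.

**Notes:**

1) Condition (P) holds whenever the coordinates of $\theta$ are algebraically independent over $\mathbb Q$, and hence almost everywhere. For $r=1$ in Design A, (P2) says that the ratios $p_{2j}/p_{1j}$ are distinct, and (P3) is automatic.

2) Condition (I) is the classical criterion for identifiability of finite mixtures when the shapes are *known* (Yakowitz and Spragins 1968). In any dimension it holds for the normal distribution, and for $t$ distributions with distinct degrees of freedom (Holzmann, Munk and Gneiting 2006).

3) For $d=1$, (I) holds for any gamma, Weibull and lognormal shapes of distinct types. In a linear relation, take the terms with the smallest left endpoint $b$. Their densities sum to zero just to the right of $b$, and hence on $(b,\infty)$ by analyticity. This is impossible, since the ratio of any two of them tends to $0$ or $\infty$ in the right tail.

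4) In the $L^1$ topology, (I) holds on a dense $G_\delta$ set of $r$-tuples of densities. Confining the maps and normalized coefficients of a relation to compact sets shows that it fails on a countable union of closed sets. It holds when each $G_s$ is a finite location–scale mixture of $t(s)$ distributions, by Note 2 and Lemma 1(a) below, and such mixtures are dense.

## 3. Elimination of the Unknown Shapes

Let $\mathcal R$ be the ring of finite formal sums $\sum c_TT$, with $c_T$ real and $T\in\Gamma$, multiplied by composition. It acts on measures and on tempered distributions. For a subgroup $H$, let $\mathcal R(H)$ be the subring spanned by $H$. Define the columns
$$A_j=(p_{ij}T_{ij})_{i=1}^{r+1},\qquad \pi_s=\sum_{j\in I_s}A_j .$$
Then (2.1) reads $P=\sum_s\pi_sG_s$. A row $W$ *kills* a column $B$ if $WB=\sum_iW_iB_i=0$.

**Lemma 1:** (a) $\mathcal R$ has no zero divisors.

(b) Any $k$ columns in $\mathcal R^{k+1}$ are killed by a common nonzero row. Its maps can be taken in the group generated by their maps, and its coefficients in the field generated by their coefficients.

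**Proof:** (a) Represent $T$ by the triangular matrix $\left(\begin{smallmatrix}1&0\\ \mu&L\end{smallmatrix}\right)$. Call $T$ positive if its first diagonal entry different from 1 exceeds 1. If all diagonal entries are 1, call $T$ positive if the first nonzero entry of its first nonzero subdiagonal is positive.

Products and conjugates of positive maps are positive. If $T$ is not the identity, exactly one of $T$ and $T^{-1}$ is positive. So $\Gamma$ has a total order invariant under left and right multiplication. The largest map in a product of two nonzero sums is then the product of their largest maps, and it cannot cancel.

(b) Let $\Sigma$ be the finite set of maps in the columns. It generates a solvable, hence amenable, group. By Følner's (1955) criterion, that group has a finite subset $F$ with $|F\Sigma|<(1+1/k)|F|$. A row supported on $F$ has $(k+1)|F|$ coefficients. Killing the columns imposes at most $k|F\Sigma|$ homogeneous linear equations on them, so there is a nonzero solution. ∎

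The case $k=1$ is the left Ore condition. Hence each $\mathcal R(H)$ has a division ring of left fractions $\mathbb D(H)$. Write $\mathbb D=\mathbb D(\Gamma)$ and regard $\mathbb D^{r+1}$ as a right vector space. Condition (P2) gives:
$$\text{any } r+1 \text{ of the } A_j \text{ that meet every class form a basis of } \mathbb D^{r+1}.\tag{3.1}$$
In Design S this holds because $A_j$ is a right multiple of $(1,\tau_{-2\mu_j})$, where $\tau_b$ is translation by $b$.

Call $\log\det L$ the *degree* of the map $(\mu,L)$. Degrees add under composition, and $A_j$ is homogeneous of degree $\delta_j=\log\det L_j$. For a nonzero row or column $Z$, let $Z_\beta$ be its part of degree $\beta$. Let $E(Z)$ be the rational span of the differences between the degrees occurring in $Z$. By (P1), the spaces $E_s=E(\pi_s)$ have dimensions $|I_s|-1\ge1$, and their sum is direct.

**Lemma 2:** Assume (P1) and (P2), and let $W\neq0$ kill $\pi_1,\dots,\pi_r$.

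(i) $E_s\subset E(W)$ for every $s$.

(ii) If $W$ kills a column $B\ne0$, then $E_s\subset E(B)$ for some $s$.

(iii) If, for such an $s$, at most $|I_s|$ degrees occur in $B$, then $B=\pi_s\rho$ for a homogeneous $\rho\in\mathcal R$.

**Proof:** We use initial forms, as in the theory of Newton polytopes. The degrees involved span a finite-dimensional rational vector space. Let $\ell$ range over the $\mathbb Q$-linear maps from this space to $\mathbb R$. Let $\mathrm{in}_\ell Z$ be the sum of the $Z_\beta$ over those degrees $\beta$ of $Z$ that maximize $\ell$. If $WB=0$, then $(\mathrm{in}_\ell W)(\mathrm{in}_\ell B)=0$.

Let $C(Z,\beta)$ be the open convex cone of those $\ell$ for which $\beta$ is the only maximizer. For fixed $Z$ these cones have dense union. For $j\in I_s$ put $C_j=C(\pi_s,\delta_j)$, which is nonempty by (P1).

Call $\ell$ *regular* if it avoids the hyperplanes $\ell(\delta_j)=\ell(\delta_k)$, where $j\ne k$ lie in the same class. A regular $\ell$ selects one maximizing index $j_s(\ell)$ in each class. The nonzero row $\mathrm{in}_\ell W$ kills the $r$ columns $A_{j_s(\ell)}$, so by (3.1) its kernel in $\mathbb D^{r+1}$ is exactly their span.

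We need two geometric observations.

First, the hyperplanes are distinct by (P1). So any two regular points of an open convex set can be joined within it by a path that crosses them finitely often and one at a time. At each crossing at most one selected index changes.

Second, suppose that $C(Z,\beta)$ is nonempty and that $j_s(\ell)=j$ at all its regular points. Then
$$C(Z,\beta)\subset C_j\quad\text{and}\quad E_s\subset E(Z).\tag{3.2}$$
The first inclusion holds because $C(Z,\beta)$ is an open subset of the closure of $C_j$. For the second, take $\ell\in C(Z,\beta)$ and let $\ell'$ vanish on $E(Z)$. Then $\ell+t\ell'\in C_j$ for every real $t$, which forces $\ell'$ to vanish on $E_s$.

(i) On a nonempty cone $C(W,\beta)$ the row $\mathrm{in}_\ell W$ is constant. If a selected index changed at a crossing, this row would kill a basis, by (3.1). So no index changes, and (3.2) applies for every $s$.

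(ii) Take a nonempty cone $C(B,\beta)$. At each regular point of it there is a unique expansion
$$B_\beta=\sum_sA_{j_s(\ell)}\,\rho_s(\ell),\qquad \rho_s(\ell)\in\mathbb D .$$
Suppose $j_t$ changes at a crossing. Comparing the two expansions by (3.1), we find that $\rho_t=0$ on both sides and that the other coefficients are unchanged. Hence each $\rho_s$ is constant on the cone, and $j_s$ is constant whenever $\rho_s\ne0$. Some $\rho_s$ is nonzero, and (3.2) applies to every such $s$.

(iii) By counting dimensions, $E(B)=E_s$ and $B$ has exactly $|I_s|$ degrees. No other $E_t$ lies in $E(B)$. So by the proof of (ii), each nonempty cone $C(B,\beta)$ lies in some $C_j$ with $j\in I_s$, and $B_\beta=A_j\rho^{(j)}$ for some $\rho^{(j)}\in\mathbb D$.

Since the cones of $B$ have dense union, every $j\in I_s$ occurs. The correspondence between $\beta$ and $j$ is therefore a bijection, and corresponding cones have the same closure.

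Given $j\ne k$ in $I_s$, choose $\ell$ to be maximal exactly at $\delta_j$ and $\delta_k$ in that class, and at a single index in every other class. Then $\mathrm{in}_\ell W$ kills $A_j+A_k$, $A_j\rho^{(j)}+A_k\rho^{(k)}$ and the $r-1$ other selected columns. If $\rho^{(j)}\ne\rho^{(k)}$, these columns span $\mathbb D^{r+1}$, which is impossible. So the $\rho^{(j)}$ have a common value $\rho$. It is a homogeneous element of $\mathcal R$, because the entries of $A_j$ are homogeneous units of $\mathcal R$. ∎

## 4. Identifiability

**Theorem 1:** Assume (I) and (P), in either design. A candidate with the same distributions $P_i$ has exactly $m$ components. After renumbering, it has the same partition and the same $\theta$, and in particular the same proportions.

**Proof:** Discard any components of the candidate that are absent from every sample. Let $B_1,\dots,B_{r'}$ be the columns of its classes, and let $m_t$ be the number of components in $B_t$. If $r'<r$, pad the list with copies of the constant column $(1,0,\dots,0)$.

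Right multiplication of $B_t$ by a suitable map puts all its degrees in $E(B_t)$, without changing which rows kill it. Lemma 1 therefore gives $W\neq0$ that kills every $B_t$ and has $E(W)\subset\sum_tE(B_t)$. Whatever the candidate's shapes are, $WP=0$. Thus
$$\sum_s(W\pi_s)G_s=0,$$
and (I) gives $W\pi_s=0$ for every $s$.

Lemma 2(ii) rules out a constant column, so $r'=r$. By Lemma 2(i),
$$m-r\le\dim\sum_tE(B_t)\le\sum_t\dim E(B_t)\le\sum_t(m_t-1)\le m-r .$$
Hence the candidate has $m$ components, the sum of the $E(B_t)$ is direct, and $\dim E(B_t)=m_t-1$. Each $E(B_t)$ contains some $E_s$, and by directness different $t$ give different $s$. After renumbering, $E(B_s)=E_s$ and $m_s=|I_s|$.

Lemma 2(iii) now gives $B_s=\pi_s\rho_s$. Each homogeneous part of $B_s$ is a single component, so $\rho_s=c_sg_s$ with $c_s>0$ and $g_s\in\Gamma$. The candidate's proportions and maps are therefore
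$$p'_{ij}=c_sp_{ij},\qquad T'_{ij}=T_{ij}g_s\qquad(j\in I_s).$$
The proportions in each sample sum to one, so $c_s=1$ by (P3). In Design A, $g_s$ cancels from $R_j$. In Design S, comparing the rows $i=1$ and $i=2$ shows that $g_1$ is linear, and the normalization $L'_1=I$ makes it the identity. ∎

**Notes:**

1) *The number $r+1$ cannot be reduced in Design A.* Take $d=1$ and $G_s=\frac12t(1)+\frac12t(s+1)$. These shapes satisfy (I). Suppose there are only $r$ samples, and sample $i$ consists almost wholly of the leader of class $i$.

Consider the linear map from shape densities to mixture densities, on $r$-tuples of functions with norm $\max_s\sup_x(1+x^2)|f_s(x)|$. It is a small perturbation of an invertible diagonal map, so it is invertible, and it depends continuously on the proportions. Change the proportions slightly and solve for the shapes. The solutions remain positive. They integrate to one because the matrix of class totals is invertible and stochastic. So identifiability fails on an open set of parameters.

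2) *Each shape must be shared.* Suppose component $k$ is alone in its class, and let $j\neq k$. Replace its distribution $F_k$ by $(F_k+cF_j)/(1+c)$, replace $p_{ik}$ by $(1+c)p_{ik}$, and replace $p_{ij}$ by $p_{ij}-cp_{ik}$. For small $c>0$ this is a candidate with the same $P_i$.

3) *Condition (I) cannot be omitted from Theorem 1.* In Design S, uniform components give
$$\tfrac25U[0,2]+\tfrac35U[1,4]=\tfrac15U[1,2]+\tfrac45U[0,4].$$

The next theorem recovers the component distributions as well. It is not needed in Section 5. Its proof adapts a determinant argument from the theory of modules over crossed products; compare Brookes and Groves (2000).

**Theorem 2:** In Design A with diagonal scale matrices, assume (I), and let the coordinates of $\theta$ be algebraically independent over $\mathbb Q$. Then a candidate with the same $P_i$ has the same component distributions.

**Proof:** By Theorem 1 we may treat $\theta$ as known. Write $P=\Pi F$, where $F=(F_1,\dots,F_r)$ lists the distributions of the leaders and $\Pi_{is}=\sum_{j\in I_s}p_{ij}R_j$. Let $N$ be the set of non-leaders, and let $H$ be the group generated by the $R_j$.

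For $S\subset N$, let $H_S$ be the normal subgroup generated by $[H,H]$ and the $R_j$ with $j\in S$. Let $M$ be the left module $\mathcal R(H)^r$ modulo the rows of $\Pi$, with standard generators $e_1,\dots,e_r$. Call $S$ *large* if every element of $M$ is annihilated by a nonzero element of $\mathcal R(H_S)$. By normality and the Ore condition, it is enough to check this on the $e_s$.

It suffices to prove that the empty set is large. For then $c_sF_s=Z_sP$ for some row $Z_s$ and some nonzero $c_s\in\mathcal R([H,H])$. The group $[H,H]$ consists of translations, so $c_s$ multiplies the characteristic function of $F_s$ by a nonzero trigonometric polynomial. Its zero set has empty interior, and so $P$ determines $F_s$.

Each set $S=N\setminus\{j\}$ is large. To see this, take a real $r\times(r+1)$ matrix $Q$ of rank $r$ that annihilates the vector $(p_{ij})_i$. The entries of $Q\Pi$ lie in $\mathcal R(H_S)$. If a nonzero row $z$ over that ring had $zQ\Pi=0$, then $W=zQ$ would contradict Lemma 2(i). So $Q\Pi$ is invertible over $\mathbb D(H_S)$, and clearing denominators on the left proves the claim.

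Suppose the empty set is not large, and let $S$ be maximal among the sets that are not. Then $S$ omits two distinct indices $a,b\in N$. Put $D=\mathbb D(H_S)$ and $V=D\otimes_{\mathcal R(H_S)}M$. Then $V\ne0$, and $H$ acts on $V$ by $h(x\otimes y)=hxh^{-1}\otimes hy$.

The space $V$ is spanned over $D$ by the vectors $\prod_{j\in N\setminus S}R_j^{k_j}e_s$. By maximality, for each $j\in N\setminus S$ and each $s$ there is a nontrivial finite relation $\sum_kx_kR_j^ke_s=0$ with $x_k\in D$. Since $H/H_S$ is abelian, applying $h\in H$ gives such a relation for $he_s$, with nonzero coefficients at the same $k$. These recurrences bring all the exponents $k_j$ into a bounded range. So $\nu=\dim_DV$ is finite and positive.

By algebraic independence, every relation among the $R_j$ is an identity of Laurent polynomials with integer coefficients. We may therefore specialize the first coordinate to the ring $\mathbb Z[\omega]/(\omega^2)$. Send $R_a$ to $x\mapsto(1+\omega)x$, send $R_b$ to $x\mapsto x+1$, and send the other $R_j$ to the identity. The commutator $[R_a,R_b]$ goes to $x\mapsto x+\omega$, which is central in the image. This gives a homomorphism $\chi:H_S\to\mathbb Z$, invariant under conjugation by $H$, with $\chi([R_a,R_b])=1$.

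Extend $\chi$ to nonzero elements of $\mathcal R(H_S)$ by evaluating it at the largest map, in the order of Lemma 1. It then extends to $D^\times$. Dieudonné's (1943) determinant is a homomorphism from $GL_\nu(D)$ to the abelianization of $D^\times$, equal to the product of the diagonal entries on triangular matrices. Composing it with $\chi$ gives $\chi_*:GL_\nu(D)\to\mathbb Z$, again invariant under conjugation by $H$.

Fix a basis $(v_i)$ of $V$ and write $hv_i=\sum_k(M_h)_{ik}v_k$. Then $M_{hh'}=(hM_{h'}h^{-1})M_h$. So $h\mapsto\chi_*(M_h)$ is a homomorphism from $H$ to $\mathbb Z$, and it vanishes on commutators. But $h=[R_a,R_b]$ lies in $H_S$, so $M_h=hI$ and $\chi_*(M_h)=\nu>0$. This is a contradiction. ∎

## 5. Asymptotic Theory for the Minimum Distance Estimator

Identify distributions with their distribution functions, and put
$$\|Q-Q'\|^2=\int\{Q(x)-Q'(x)\}^2w(x)\,dx,\qquad \Delta(P,P')=\sum_{i=1}^{r+1}\|P_i-P'_i\|,$$
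where $w$ is the product of $d$ standard Cauchy densities. Let $P_n=(P_{in})$ be the empirical distributions. In Design S, $P_{2n}$ is that of the reflected sample.

The *minimum distance estimator* is any measurably chosen candidate whose distance $\Delta$ from $P_n$ is within $n^{-1/2}$ of the infimum over all candidates. Its parameter is $\hat\theta$. No bandwidth or compact parameter set is involved.

From now on $\theta_0$ denotes the true value. We first construct an estimating equation that does not involve the shapes.

Fix the partition, and apply Lemma 1 to the $r$ columns formed from the $p_{ij}$ and $R_j$ at one $\theta$ with algebraically independent coordinates. After denominators are cleared, the row has entries
$$W_{\theta,i}=\sum_hw_{ih}(p)\,h_\theta .$$
Here the $w_{ih}$ are polynomials over $\mathbb Q$, and $h$ runs over finitely many words in the $R_j$ (and their reflected versions in Design S). Words that agree at this $\theta$ agree at every $\theta$, and a rational polynomial that vanishes there vanishes identically. So $W_\theta$ kills the columns of *every* model with this partition and parameter $\theta$. Also $W_\theta\ne0$ for almost every $\theta$.

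Let $\phi$ be the standard normal density on $\mathbb R^d$, and let $\mathcal H=L^2(\phi\,dx)$. Define the $\mathcal H$-valued functions
$$a_{i\theta}(x)=\sum_hw_{ih}(p)\,\phi(\cdot-h_\theta x),\qquad \Psi(\theta)=\sum_i\int a_{i\theta}\,dP_i=(W_\theta P)*\phi .$$
The $a_{i\theta}$ and their $\theta$-derivatives are Schwartz functions of $x$, locally uniformly in $\theta$. Every candidate $P'$ with this partition and parameter $\theta$ satisfies
$$\sum_i\int a_{i\theta}\,dP'_i=0.\tag{5.1}$$

We next show that $\Psi'(\theta_0)$ is injective. Let $\mathfrak g$ be the Lie algebra of $\Gamma$, regarded as a space of affine vector fields. For $X\in\mathfrak g$, let $XG$ be the tempered distribution $f\mapsto\int X\cdot\nabla f\,dG$. Put
$$\mathcal T_s=\{\alpha G_s+XG_s:\ \alpha\in\mathbb R,\ X\in\mathfrak g\}.$$
Under (I), the pair $(\alpha,X)$ is determined by $\alpha G_s+XG_s$. Indeed, $\alpha G_s+XG_s=0$ implies $e^{uX}G_s=e^{-\alpha u}G_s$ for all real $u$. Total mass gives $\alpha=0$, and (I) gives $X=0$.

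**Lemma 3:** The following holds for almost every $(T_1,\dots,T_m)$. If $h_1,\dots,h_q$ are distinct elements of the group generated by the $T_{ij}$, and $s_1,\dots,s_q$ are any classes, then the sum of the spaces $h_k\mathcal T_{s_k}$ is direct.

**Proof:** There are countably many choices of words and classes, so fix one in which no two words are identically equal. Write $h_k=(b_k,M_k)$. The matrix $M_k$ depends only on the $L_j$, and $b_k$ is linear in $\mu=(\mu_1,\dots,\mu_m)$.

No two $b_k$ are identically equal. Otherwise some nontrivial word would be identically of the form $(0,M)$. In Design A, substitute $\mu_j=(I-L_j)x$. Then every $T_j$ fixes $x$, so $Mx=x$. Since $x$ is arbitrary, $M=I$, a contradiction.

In Design S, the entries of words are Laurent polynomials with integer coefficients, and $T_{2j}\equiv T_{1j}$ modulo 2. The same substitution with $x=(1,\dots,1)$ gives $Mx\equiv x$ modulo 2. The diagonal entries of $M$ are monomials, so again $M=I$.

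For almost every choice of the $L_j$, the linear maps $\mu\mapsto b_k$ are therefore distinct. Fix such a choice. For each $k$, take a basis $(\eta_{ku})_u$ of $M_k\mathcal T_{s_k}$ and a dual family $(f_{ku})_u$ of Schwartz functions with compactly supported Fourier transforms. Consider the matrix with entries
$$\langle\tau_{b_k}\eta_{ku},\ \tau_{b_l}f_{lu'}\rangle .$$
Its entries are real analytic in $\mu$, and its diagonal blocks are identity matrices. Wherever it is nonsingular, the sum is direct.

Take $\mu=\lambda\mu^*$, with the $b_k(\mu^*)$ distinct. Each entry outside the diagonal blocks is bounded by a constant multiple of
$$\int(1+|x|)\,(1+|x+\lambda v|)^{-3}\,d(M_kG_{s_k})(x)$$
for some $v\neq0$. Average the integrand over $\lambda\in[\Lambda,2\Lambda]$. The average tends to zero for each $x$ as $\Lambda\to\infty$. It is also bounded uniformly in $x$ and $\Lambda\ge1$, as one sees by treating $|x|\le4\Lambda|v|$ and $|x|>4\Lambda|v|$ separately.

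By dominated convergence, all these entries are simultaneously small for some $\lambda$. So the determinant is not identically zero, and it vanishes only on a null set of $\mu$. Directness is an open condition on $(T_1,\dots,T_m)$, and Fubini's theorem completes the proof. ∎

**Lemma 4:** Under (I), $J=\Psi'(\theta_0)$ is injective for almost every parameter value.

**Proof:** We may assume (P), the conclusion of Lemma 3, and $W=W_{\theta_0}\ne0$. In Design A we may also assume that $\delta_1,\dots,\delta_m$ are linearly independent over $\mathbb Q$.

Suppose $Jv=0$. Move $\theta$ in direction $v$, holding the shapes fixed, and in Design A also the maps of the leaders. Denote derivatives by dots, and put
$$\xi_{ij}=(\alpha_{ij},X_{ij})=(\dot p_{ij}/p_{ij},\ T_{ij}^{-1}\dot T_{ij})\in\mathbb R\oplus\mathfrak g .$$
Differentiate (5.1). Since convolution with $\phi$ is injective on tempered distributions, $Jv=0$ gives
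$$\sum_s\sum_i\sum_{j\in I_s}W_i\,p_{ij}T_{ij}\,(\alpha_{ij}G_s+X_{ij}G_s)=0.$$

The degrees in $W$ lie in $E_1+\dots+E_r$. So maps arising here from different classes have different degrees and are distinct. By Lemma 3, the coefficient in $\mathbb R\oplus\mathfrak g$ of each map must vanish. Thus, for each $s$ and each linear functional $f$ on $\mathbb R\oplus\mathfrak g$, the row $W$ kills
$$B=\Big(\sum_{j\in I_s}f(\xi_{ij})\,p_{ij}T_{ij}\Big)_{i=1}^{r+1}.$$
The degrees of $B$ are among those of $\pi_s$. By Lemma 2, either $B=0$ or $B=\pi_s\rho$ with $\rho$ homogeneous, necessarily of degree zero. In either case $f(\xi_{ij})$ is the same for all $i$ and all $j\in I_s$. Hence $\xi_{ij}=(\alpha_s,X_s)$ throughout class $s$.

Since $\sum_j\dot p_{ij}=0$, (P3) gives $\alpha_s=0$. In Design A the leader does not move, so $X_s=0$. In Design S, $X_{11}$ and $X_{21}$ are the constant fields $\dot\mu_1$ and $-\dot\mu_1$, so again $X_1=0$. Therefore $v=0$. ∎

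For a candidate with $m$ components, the true partition and parameter $\theta'$, put $e=\min(1,|\theta'-\theta_0|)$. For any other candidate put $e=1$. Let $\hat e$ be this error for the minimum distance estimator.

**Theorem 3:** In either design, assume (I), and suppose that the $G_s$ give no mass to hyperplanes. For almost every parameter value there is a constant $K$, depending on the true model, such that:

(a) Every candidate $P'$ satisfies $e\le K\,\Delta(P',P)$.

(b) With probability one, the estimated partition is eventually correct and $\hat\theta\to\theta_0$.

(c) If up to $\varepsilon n$ observations in each sample are replaced by arbitrary values, which may depend on the data, then
$$\mathbb E\,\hat e\le K\,(n^{-1/2}+\varepsilon).$$

**Proof:** Take a parameter value for which (P) holds, $J$ is injective and the $p_{1j}$ are distinct. If (a) fails, there are candidates $P^{(k)}$ with $e_k>0$ and $\Delta(P^{(k)},P)/e_k\to0$. In particular $P_i^{(k)}\to P_i$ weakly. Pass to a subsequence on which the partition is constant and the proportions converge to limits $p'_{ij}$.

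Retain the components with $p'_{ij}>0$ for some $i$. Their distributions satisfy $F_j^{(k)}\le P_i^{(k)}/p_{ij}^{(k)}$ as measures, so they are tight. Along a further subsequence they converge to limits $F'_j$ with $P_i=\sum_jp'_{ij}F'_j$. These limits give no mass to hyperplanes.

We use the convergence of types theorem (Billingsley 1966): if $Q_k$ and its invertible affine images $U_kQ_k$ both converge to distributions not concentrated on hyperplanes, then the $U_k$ are relatively compact in the affine group. Since $\Gamma$ is closed, the maps relating retained components of the same class converge in $\Gamma$ along a subsequence. In Design S the centers are coordinatewise medians of tight distributions, so we may assume that they converge too. The limit is therefore a candidate with distributions $P_i$.

By Theorem 1, all $m$ components are retained, the partition is the true one, and $\theta_k\to\theta_0$. Since $\Psi(\theta_0)=0$ and $J$ is injective, there is $c>0$ such that, for large $k$,
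$$c\,|\theta_k-\theta_0|\le\|\Psi(\theta_k)\|_{\mathcal H}=\Big\|\sum_i\int a_{i\theta_k}\,d(P_i-P_i^{(k)})\Big\|_{\mathcal H}.\tag{5.2}$$
The equality uses (5.1). For a Schwartz function $a$,
$$\int a\,d(Q-Q')=(-1)^d\int\partial_1\cdots\partial_da(x)\,\{Q(x)-Q'(x)\}\,dx .$$
By the Cauchy–Schwarz inequality, the right side of (5.2) is at most a constant multiple of $\Delta(P^{(k)},P)$. This contradiction proves (a).

If $\hat P$ is the fitted model, then $\Delta(\hat P,P)\le2\Delta(P_n,P)+n^{-1/2}$. Part (b) follows from (a) and the Glivenko–Cantelli theorem.

For (c) we argue as in Donoho and Liu (1988). For uncontaminated data $\mathbb E\|P_{in}-P_i\|^2\le1/(4n)$, and replacing $\varepsilon n$ observations moves $P_{in}$ by at most $\varepsilon$. Apply (a), enlarging $K$ as necessary. ∎

One Gauss–Newton step gives a normal limit. Using the estimated partition, put $\Psi_n(\theta)=\sum_i\int a_{i\theta}\,dP_{in}$ and $J_n=\Psi_n'(\hat\theta)$. Define
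$$\tilde\theta=\hat\theta-(J_n^*J_n)^{-1}J_n^*\,\Psi_n(\hat\theta),$$
and take $\tilde\theta=\hat\theta$ when this is undefined.

**Theorem 4:** Under the conditions of Theorem 3, for almost every parameter value and uncontaminated data,
$$\sqrt n\,(\tilde\theta-\theta_0)\xrightarrow{d}N(0,\Sigma).$$
The influence functions $\psi_i=-(J^*J)^{-1}J^*a_{i\theta_0}$ are bounded. In Design A, $\Sigma=\sum_i\mathrm{Cov}_{P_i}\{\psi_i(X)\}$. In Design S, $\Sigma=\mathrm{Cov}_{P_1}\{\psi_1(X)+\psi_2(-X)\}$.

**Proof:** By Theorem 3, the partition is correct with probability tending to one, and $\hat\theta-\theta_0=O_p(n^{-1/2})$. The first two $\theta$-derivatives of $a_{i\theta}(x)$ are bounded near $\theta_0$, uniformly in $x$. Hence $J_n\to J$ in probability, and
$$\Psi_n(\hat\theta)=\Psi_n(\theta_0)+J_n(\hat\theta-\theta_0)+O_p(n^{-1}).$$
By (5.1), $\Psi_n(\theta_0)$ is an average of bounded, independent $\mathcal H$-valued variables with mean zero, so it is $O_p(n^{-1/2})$. Substituting gives
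$$\tilde\theta-\theta_0=\sum_i\int\psi_i\,dP_{in}+o_p(n^{-1/2}),$$
and the central limit theorem applies. ∎

## 6. Concluding Remarks

Under the conditions of Theorem 3, and for almost every parameter value, mixing proportions can be estimated at rate $n^{-1/2}$ without choosing among normal, Weibull or other component models. This rate could not be improved even with labeled data. The components may overlap, may have no moments, and in Design A may be skewed in either direction.

Several questions remain. The exceptional null set in Theorems 3 and 4 depends on the shapes, and our arguments do not cover equal scales within a class. The constant $K$ is not explicit and can be expected to be large when overlap is heavy. We have not shown that $\tilde\theta$ is semiparametrically efficient. The component distributions themselves are recovered only in the setting of Theorem 2. Finally, the sets supplied by Følner's criterion may grow quickly with $m$ and $d$, so a practical implementation will need further work.
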